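# EXISTENCE OF SUMMABLE OPTIMAL PRICES IN COUNTABLY INFINITE MONOTROPIC PROGRAMS IS NOT A BOREL PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghate gave a sufficient condition for strong duality in countably infinite monotropic programs by taking a limit of finite-horizon prices. This paper determines how far such a condition can be improved. The programs considered have a closed subspace, compact intervals, summable costs, and a uniformly interior feasible point. Prices must be summable against the variable bounds. Repeating the limit step transfinitely gives a necessary and sufficient condition for optimal prices to exist. No fixed countable number of repetitions is enough, and no Borel condition on the data can replace this test. In fact, along a segment of linear costs over a fixed feasible region, the parameters that admit optimal prices can form any prescribed analytic subset of $[0,1]$. There is also a linear program with computable data that has optimal prices, none of which is hyperarithmetical. The examples are nonstationary, with two state variables and at most three nonzero entries per column. With one state variable, or with at most two nonzero entries per column of a row-finite matrix, existence of optimal prices is a Borel property.

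**Key words.** infinite dimensional optimization, strong duality, shadow prices, analytic sets

**AMS subject classifications.** 90C46, 90C48, 90C35, 03E15

## 1. Introduction

A monotropic program minimizes a separable convex function over the intersection of a subspace and a product of intervals. Rockafellar [16] developed the finite-dimensional duality theory, and Ghate [3] extended it to countably many variables. His planning horizon approach solves finite-dimensional projections and passes to the limit. For a feasible program with a closed subspace, compact intervals, and summable costs, this shows that there is no duality gap.

Attainment of the dual optimum is harder. Theorem 22 of [3] obtains it when the finite-horizon optimal prices are dominated by one admissible sequence and the orthogonal subspace is closed. Other sufficient conditions are known for infinite-horizon convex models [20], countably infinite linear programs [2, 18], and infinite networks [14]. An interior feasible point does not settle the matter, because the multipliers it supplies may have a singular part and so need not be sequences. This is the Slater conundrum of Martin, Ryan, and Stern [13].

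One would like to replace the hypothesis of Theorem 22 by a necessary and sufficient condition on the finite-horizon problems. This paper shows what such a condition must involve. Programs are assumed to have a uniformly interior feasible point. Prices range over the largest dual feasible region that the framework of [3] allows for them, which consists of sequences summable against the variable bounds. There are three main conclusions.

1. Optimal prices exist exactly when a transfinite repetition of the limit step never produces the empty set (Theorem 4). For every countable ordinal, some linear program needs more rounds than that (Corollary 11).
2. Along a segment of linear costs, the set of parameters with optimal prices can be any analytic set (Theorem 10). Thus no Borel condition on the data characterizes strong duality. This excludes every criterion assembled from finite-horizon values and prices by countably many Borel operations, such as limits, suprema, and convergence tests. Even when prices exist, it may be impossible to produce them by such operations (Theorem 12).
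3. The examples have two state variables and at most three nonzero entries per column. Lowering either number makes existence of optimal prices a Borel property (Theorems 13 and 15).

Later work has characterized duality through closedness properties of associated sets [11] and through perturbed value functions [8]. Such characterizations quantify over infinite sequences, so they are consistent with the second conclusion. The closest results that I know concern norm attainment in Banach spaces. Kaufman [6] showed that the norm-attaining functionals can form a non-Borel set after renorming; see also [1, 10]. Those results concern optimization over a noncompact unit ball. Here the primal feasible region is compact, its optimum is explicit, and only two numbers pass from one period to the next. The coding of analytic sets by sets of rationals is Lusin's sieve [12]. The new step is a linear program whose prices detect an increasing sequence of rationals through two moments.

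Section 2 sets up the problem, and Section 3 gives the transfinite test. Section 4 constructs the linear program, and Section 5 derives the lower bounds. Sections 6 and 7 treat the two classes in which a Borel criterion exists.

## 2. Problem formulation

The space $\mathbb R^{\mathbb N}$ carries the product topology. Let $S\subseteq\mathbb R^{\mathbb N}$ be a closed subspace, let $X_j=[a_j,b_j]$, and put $u_j=\max\{|a_j|,|b_j|\}$. Let $c_j$ be convex and continuous on $X_j$, and put $c_j^*=\max_{X_j}|c_j|$. The primal problem is

$$
(P)\qquad V=\min\Big\{\sum_j c_j(x_j): x\in S,\ x_j\in X_j\text{ for all }j\Big\}.
$$

Two hypotheses are assumed throughout. The first is from [3]. The second is called H4 because [3] uses H2 and H3 for conditions on prices.

**H1.** $\|c\|\triangleq\sum_j c_j^*<\infty$.

**H4.** Every $u_j$ is positive, and there are $\bar x\in S$ and $\eta>0$ such that $[\bar x_j-\eta u_j,\bar x_j+\eta u_j]\subseteq X_j$ for all $j$.

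For fixed intervals, the cost sequences satisfying H1 form a complete separable metric space $\mathcal C$ under the distance $\|c-c'\|$. The minimum in $(P)$ is attained [3, Lemma 1]. Also, $|V|\le\|c\|$, and $V$ is 1-Lipschitz in $c$.

Put $\|\lambda\|=\sum_j u_j|\lambda_j|$ and $\lambda\cdot y=\sum_j\lambda_jy_j$. Define

$$
S_u=\{y\in S:\sup_j|y_j|/u_j<\infty\},\qquad
M=\{\lambda:\|\lambda\|<\infty,\ \lambda\cdot y=0\text{ for all }y\in S_u\}.
$$

With $\phi_j(\tau)=\min_{\xi\in X_j}(c_j(\xi)-\tau\xi)$, the dual problem is

$$
(D)\qquad \sup_{\lambda\in M}\ \phi(\lambda),\qquad \phi(\lambda)=\sum_j\phi_j(\lambda_j).
$$

Its maximizers are called *optimal prices*. Let $\mathcal E\subseteq\mathcal C$ be the set of costs for which they exist.

Problem $(D)$ is the dual of [3] for the subspace $S_u$, which defines the same primal problem as $S$. Hypothesis H2 of [3] is $\|\lambda\|<\infty$. Hypothesis H3 asks for absolute convergence of $\lambda\cdot y$ on the subspace, and on $S_u$ it follows from H2.

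This is the most favorable choice of subspace. By H4, the feasible region spans $S_u$. Any subspace defining the same feasible region therefore contains $S_u$, and its dual feasible region lies in $M$. In particular, the prices supplied by [3, Theorem 22] lie in $M$.

A sequence $\lambda$ is *complementary* to a feasible $x$ if each $x_j$ minimizes $c_j(\xi)-\lambda_j\xi$ over $X_j$. Let $M_0$ be the space of finitely supported sequences orthogonal to $S$. These are the feasible prices of the finite-horizon duals, extended by zeros.

**Lemma 1.**

1. *$M$ is the norm closure of $M_0$, and $\sup_{M_0}\phi=\sup_M\phi=V$.*
2. *If $x$ is optimal, then $\lambda\in M$ is optimal if and only if it is complementary to $x$.*
3. *$\mathcal E$ is analytic.*

*Proof.* The dual of the Banach space $\{\lambda:\|\lambda\|<\infty\}$ consists of the sequences bounded by a multiple of $u$. Since $S$ is closed, the annihilator of $M_0$ in this dual is $S_u$. The bipolar theorem gives the closure statement.

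Weak duality [3, Proposition 4], applied to $S_u$, gives $\sup_M\phi\le V$. Adding $c_j^*$ to each $c_j$ makes the costs nonnegative and shifts both values by $\|c\|$. Proposition 19 and Lemma 20 of [3] then show that the dual for $S$ has value $V$. Hence $\sup_M\phi=V$. Since $\phi$ is norm continuous, the supremum over $M_0$ is the same.

The second claim is complementary slackness [3, Proposition 10] for $S_u$. Finally, $\phi$ is jointly continuous on $\mathcal C\times M$ when $M$ has its norm topology. Thus $\mathcal E$ is the projection of the closed set $\{\phi=V\}$. ∎

It will be useful to extend the dual objective beyond $M$. For $\lambda\in\mathbb R^{\mathbb N}$, put

$$
\nu_j(\tau)=\max_{\xi\in X_j}\tau(\xi-\bar x_j),\qquad
\nu(\lambda)=\sum_j\nu_j(\lambda_j),\qquad
\psi(\lambda)=\sum_j\big(\phi_j(\lambda_j)+\lambda_j\bar x_j\big).
$$

Then $\psi=\phi$ on $M$, and H4 gives

$$
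\eta u_j|\tau|\le\nu_j(\tau)\le2u_j|\tau|.\tag{1}
$$

**Lemma 2.** *One has $\psi=R-\nu$, where $R$ is continuous on $\mathcal C\times\mathbb R^{\mathbb N}$ and $|R|\le\|c\|$. In particular, $\psi$ is jointly upper semicontinuous, with values in $[-\infty,\infty)$. If $\lambda^n\to\lambda$ coordinatewise and $\nu(\lambda^n)\to\nu(\lambda)<\infty$, then $\|\lambda^n-\lambda\|\to0$.*

*Proof.* The continuous function $\phi_j(\tau)+\tau\bar x_j+\nu_j(\tau)$ is bounded by $c_j^*$ in absolute value. The sum $R$ of these functions therefore converges uniformly in $\lambda$, and it is 1-Lipschitz in $c$. Fatou's lemma shows that $\nu$ is lower semicontinuous.

For the last claim, Scheffé's lemma gives convergence of $(\nu_j(\lambda_j^n))_j$ in $\ell^1$. By (1), the tails of $\sum_j u_j|\lambda^n_j|$ are uniformly small for large $n$. ∎

Let $S_N$ be the projection of $S$ onto its first $N$ coordinates. Let $S_N^0\subseteq S_N$ consist of the vectors whose extension by zeros lies in $S$.

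**Definition 3.** The program has *at most $d$ state variables* if there are $N_1<N_2<\cdots$ such that $\dim S_{N_t}-\dim S^0_{N_t}\le d$ for every $t$.

This holds when the first $t$ periods affect later constraints only through $d$ numbers.

The following classical facts will be used.

- **(F1)** The nonempty analytic subsets of a Polish space are the continuous images of $\mathbb N^{\mathbb N}$. Projections of Borel sets and continuous preimages of analytic sets are analytic. A set is Borel if it and its complement are analytic. The interval $[0,1]$ contains a non-Borel analytic set [7, Section 14].
- **(F2)** There are analytic sets $A_0,A_1$ covering $[0,1]$ such that no Borel set $B$ satisfies $B\subseteq A_0$ and $[0,1]\setminus B\subseteq A_1$. This is the failure of separation for coanalytic sets [7, Section 35].
- **(F3)** There is a computable tree on $\mathbb N$ that has infinite branches but no hyperarithmetical branch [9], [17, Chapter 16].

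## 3. Iterating the planning horizon approach

For $K\subseteq\mathbb R^{\mathbb N}$, define

$$
K'=\bigcap_{m\ge1}\overline{\{\lambda\in K:|\psi(\lambda)-V|<1/m\}}.
$$

Thus $K'$ consists of the coordinatewise limits of sequences in $K$ whose objective values tend to $V$. Set

$$
K_0=M_0',\qquad K_{\alpha+1}=K_\alpha',\qquad K_\alpha=\bigcap_{\beta<\alpha}K_\beta\quad\text{for limit ordinals }\alpha.
$$

Lemma 2 and (1) give

$$
\psi(\lambda)>V-1\quad\Longrightarrow\quad\eta\|\lambda\|\le2\|c\|+1.\tag{2}
$$

Norm balls are compact in the product topology. Hence $K_0$ is nonempty and compact, and the $K_\alpha$ form a decreasing chain of compact sets.

**Theorem 4 (Exact test for strong duality).** *One has $\psi\ge V$ on $K_0$, with equality precisely at the optimal prices. Optimal prices exist if and only if $K_\alpha\ne\emptyset$ for every countable ordinal $\alpha$.*

*Proof.* The inequality follows from upper semicontinuity. Suppose that $\lambda^n\in M_0$, $\lambda^n\to\lambda$, and $\psi(\lambda^n)\to V=\psi(\lambda)$. Continuity of $R$ gives $\nu(\lambda^n)\to\nu(\lambda)$. By Lemma 2, the convergence is in norm, so $\lambda\in M$ and $\lambda$ is optimal. Conversely, an optimal $\lambda$ lies in $K_0$ by Lemma 1. Constant sequences then show that it lies in every $K_\alpha$.

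A decreasing chain of closed sets in a separable metric space stabilizes at a countable ordinal. Suppose that the stable set $K=K'$ is nonempty. Each set $\{\lambda\in K:\psi(\lambda)<V+1/m\}$ is open and dense in $K$. Baire's theorem gives a point of $K$ with $\psi=V$. ∎

Under the domination hypothesis of [3, Theorem 22], dominated convergence produces an optimal point of $K_0$ at once. Section 5 will show that the later rounds cannot be omitted in general.

Call a map $c\mapsto K(c)$ with compact values *measurable* if $\{c:K(c)\cap O\ne\emptyset\}$ is Borel for every open set $O$. It is equivalent to require this for closed sets. Indeed, open sets are countable unions of closed sets, and a compact set meets a closed set exactly when it meets each of its $1/n$-neighborhoods.

**Lemma 5.** *For each countable $\alpha$, the map $c\mapsto K_\alpha(c)$ is measurable.*

*Proof.* Testing with closed sets shows that decreasing countable intersections preserve measurability. This handles limit ordinals.

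The compact set $\overline{\{\lambda\in M_0:\psi(\lambda)>V-1/m\}}$ meets a given open set for an open set of costs. This handles $K_0$.

For the successor step, the set $\{(c,\lambda):\psi(\lambda)<V+1/m\}$ is open. Write it as a countable union of open rectangles $U_i\times O_i$. The closure of $\{\lambda\in K_\alpha(c):\psi(\lambda)<V+1/m\}$ meets an open set $O$ exactly when, for some $i$, $c\in U_i$ and $K_\alpha(c)$ meets $O\cap O_i$. This is a Borel condition. Now intersect over $m$. ∎

## 4. A linear program with two state variables

For each $k\ge1$, fix a rational *label* $q_k\in(1/4,1/2)$ and rationals $-1\le l_k<r_k\le2$. Put $q_0=1/4$, $l_0=-1$, and $r_0=2$. For $\gamma\in[0,1]$, consider

$$
(LP_\gamma)\qquad\min\ \tfrac14y_1+z_1+\sum_{t\ge1}\sum_{k=0}^t\big[(\gamma-l_k)v_{tk}+(r_k-\gamma)w_{tk}\big].
$$

The constraints, for $t\ge1$ and $0\le k\le t$, are

$$
s_{tk}=q_k^ty_t-q_k^{t+1}y_{t+1}+z_t-z_{t+1}+v_{tk}+w_{tk},\tag{3}
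$$

$$
y_t\in[-1,1],\qquad z_t\in[0,1],\qquad v_{tk},w_{tk}\in[0,2^{-t}],\qquad s_{tk}\in[0,2^{1-t}].
$$

Equations (3) define a closed subspace, and only the costs depend on $\gamma$. The cost coefficients are bounded, so H1 holds. The midpoint of the box satisfies (3), so H4 holds with $\eta=1/2$.

List $y_1,z_1$ first. Let period $t$ consist of the variables $v_{tk},w_{tk},s_{tk}$ together with $y_{t+1},z_{t+1}$. A solution of the first $t$ periods with $y_{t+1}=z_{t+1}=0$ extends by zeros. There are therefore at most two state variables.

Call $k$ *active* if $l_k<\gamma<r_k$, and put

$$
\kappa_k=\max\{0,\min\{\gamma-l_k,\ r_k-\gamma\}\}.
$$

Then $\kappa_k>0$ exactly when $k$ is active, and $\kappa_0\ge1$.

Define a feasible solution $x^\gamma$ as follows. Set $y=z=0$. Set $v_{tk}=2^{-t}$ if $\gamma\le l_k$, and $w_{tk}=2^{-t}$ if $\gamma\ge r_k$. All other $v_{tk},w_{tk}$ are zero, and $s_{tk}=v_{tk}+w_{tk}$.

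**Lemma 6.** *The solution $x^\gamma$ is optimal.*

*Proof.* Summing (3) over $t\le T$ with $k=0$ gives

$$
\tfrac14y_1+z_1+\sum_{t\le T}(v_{t0}+w_{t0})=\sum_{t\le T}s_{t0}+4^{-T-1}y_{T+1}+z_{T+1}\ge-4^{-T-1}.
$$

The cost coefficients of $v_{t0}$ and $w_{t0}$ are at least one. The part of the objective involving $y_1$, $z_1$, and $k=0$ is therefore nonnegative, and it vanishes at $x^\gamma$. Every other term is minimized over its own interval at $x^\gamma$. ∎

The same inequality shows that the optimal value for horizon $T$ is within $O(T2^{-T})$ of $V$. The difficulty with prices is thus not caused by slow value convergence.

**Lemma 7.** *The optimal prices of $(LP_\gamma)$ correspond to the arrays $(\mu_{tk})_{0\le k\le t}$ with $\mu_{00}=1$ that satisfy the following conditions for $t\ge1$, where $m_t=\sum_k\mu_{tk}$:*

$$
0\le\mu_{tk}\le\kappa_k,\qquad m_t\le m_{t-1},\qquad\sum_k\mu_{tk}q_k^t=\sum_k\mu_{t-1,k}q_k^t,\tag{4}
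$$

$$
\lim_{t\to\infty}m_t=0.\tag{5}
$$

*Under this correspondence, the price of $s_{tk}$ is $-\mu_{tk}$.*

*Proof.* Write $\lambda[\xi]$ for the price of a variable $\xi$. Let $\lambda\in M$, and put $\mu_{tk}=-\lambda[s_{tk}]$. Setting one of the variables $y_t,z_t,v_{tk},w_{tk}$ to one and the others to zero, and computing $s$ from (3), gives a finitely supported member of $S$. Orthogonality to these vectors determines every other price. In terms of reduced costs, that is, cost coefficient minus price, the result is:

| Variable | Reduced cost |
|---|---|
| $s_{tk}$ | $\mu_{tk}$ |
| $v_{tk}$ | $\gamma-l_k-\mu_{tk}$ |
| $w_{tk}$ | $r_k-\gamma-\mu_{tk}$ |
| $z_t$ | $m_{t-1}-m_t$ |
| $y_t$ | $\sum_k\mu_{t-1,k}q_k^t-\sum_k\mu_{tk}q_k^t$ |

The convention $\mu_{00}=1$ accounts for the costs of $y_1$ and $z_1$.

At $x^\gamma$, each $y_t$ is interior and each $z_t$ is at its lower bound. For active $k$, the variables $s_{tk},v_{tk},w_{tk}$ are at their lower bounds. For inactive $k$, the variable $s_{tk}$ is interior, which forces $\mu_{tk}=0$; the conditions for $v_{tk},w_{tk}$ then hold by construction. Complementarity with $x^\gamma$ is therefore equivalent to (4).

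The vector with $z_t=1$ for all $t$ and all other coordinates zero lies in $S_u$. Since $\sum_{t\le T}\lambda[z_t]=m_T$, orthogonality to it gives (5).

Conversely, assume (4) and (5), and define $\lambda$ by the table. We have $m_t\le1$, $\lambda[y_t]=0$ for $t\ge2$, and $\sum_t|\lambda[z_t]|\le2$. The remaining variables of period $t$ contribute at most $4\cdot2^{-t}$ to $\|\lambda\|$. Hence $\|\lambda\|<\infty$.

For $x\in S_u$, multiply (3) by $\mu_{tk}$ and sum over $k$ and $t\le T$. This shows that the terms of $\lambda\cdot x$ with time index at most $T$ add up to

$$
m_Tz_{T+1}+\Big(\sum_k\mu_{Tk}q_k^{T+1}\Big)y_{T+1}.
$$

This tends to zero by (5), because $y$ and $z$ are bounded. Thus $\lambda\in M$, and Lemma 1 applies. ∎

The array $\mu$ describes a mass spread over the active labels. In each period the mass may be redistributed, provided that one moment is preserved and the total does not grow. Optimal prices require the total to vanish in the limit.

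**Proposition 8.** *Problem $(LP_\gamma)$ has optimal prices if and only if the active labels contain an infinite strictly increasing sequence. For any optimal prices, the limit*

$$
\rho=\lim_{t\to\infty}\Big(\frac1{m_t}\sum_k\mu_{tk}q_k^t\Big)^{1/t}\tag{6}
$$

*exists and is the limit of such a sequence.*

*Proof.* Suppose that $q_{k_0}<q_{k_1}<\cdots$ are active labels. We may take $k_0=0$. Put $t_0=0$ and $p_0=1$. Choose $t_i>\max\{t_{i-1},k_i\}$ so large that

$$
p_i\triangleq p_{i-1}\big(q_{k_{i-1}}/q_{k_i}\big)^{t_i}\le\min\{\kappa_{k_i},\ p_{i-1}/2\}.
$$

For $t_i\le t<t_{i+1}$, set $\mu_{t,k_i}=p_i$ and set the other entries to zero. Then (4) and (5) hold.

Conversely, assume (4) and (5). Put $e_t=\sum_k\mu_{tk}q_k^t$, so that

$$
e_{t+1}=\sum_k\mu_{tk}q_k^{t+1}.\tag{7}
$$

By induction from $m_0=1$, every $e_t$ and $m_t$ is positive. Let $\rho_t=(e_t/m_t)^{1/t}\in[1/4,1/2]$. Equation (7) and Jensen's inequality give

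$$
\rho_{t+1}^{t+1}=\frac{e_{t+1}}{m_{t+1}}\ge\frac{e_{t+1}}{m_t}\ge\rho_t^{t+1}.
$$

Thus $\rho_t$ is nondecreasing and has a limit $\rho$.

Suppose that no active label lies in $(\beta,\rho)$ for some $0<\beta<\rho$. The convex function $\xi\mapsto\xi^{(t+1)/t}$ lies on or above its secant through $\beta^t$ and $\rho^t$ outside the interval between these points. Every active label $q$ therefore satisfies

$$
\frac{q^{t+1}-\beta^{t+1}}{\rho^{t+1}-\beta^{t+1}}\ge\frac{q^t-\beta^t}{\rho^t-\beta^t}.\tag{8}
$$

Define

$$
h_t=\frac{e_t-\beta^tm_t}{\rho^t-\beta^t}.
$$

Multiply (8) for $q=q_k$ by $\mu_{tk}$ and sum over the active $k$. Using (7) and $m_{t+1}\le m_t$, we obtain $h_{t+1}\ge h_t$. Once $\rho_t>\beta$, we have $h_t>0$. On the other hand, $\rho_t\le\rho$ gives $h_t\le m_t$. This contradicts (5). Hence every interval $(\beta,\rho)$ contains an active label. ∎

**Remark 9 (Three nonzero entries per column).** Clear the denominators in (3). If the absolute coefficients of a variable $\xi$ add up to $n$, introduce copies $\xi^1,\dots,\xi^n$ and the equations

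$$
\xi=\xi^1,\quad \xi^1=\xi^2,\quad\dots,\quad\xi^{n-1}=\xi^n.
$$

Rewrite (3) with coefficients $\pm1$, using each copy once. Give each copy zero cost and the interval $[-2u,2u]$, where $u$ is the bound of $\xi$, and list it directly after $\xi$.

The new matrix has entries in $\{0,\pm1\}$, finitely many nonzero entries per row, and at most three per column. Hypotheses H1 and H4 and the bound of two state variables still hold. The copies are interior at every feasible solution, so their complementary prices vanish. The optimal prices are otherwise unchanged. All examples below may therefore be taken in this form.

## 5. Lower bounds for strong duality

For a nonempty finite or infinite sequence $\sigma$ of positive integers, put

$$
q_\sigma=\frac14+\frac14\sum_i2^{-(\sigma_1+\cdots+\sigma_i)}.
$$

Enumerate the nonempty finite sequences by $k=1,2,\dots$, and use these numbers as labels. Write $\omega|n$ for the first $n$ terms of $\omega$. A *tree* is a set $\mathcal T$ of finite sequences closed under taking initial segments; the empty sequence is given the label $q_0$. The basic property of Lusin's sieve is that

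$$
\{\text{limits of strictly increasing sequences of labels of }\mathcal T\}
=\{q_\omega:\omega\text{ is an infinite branch of }\mathcal T\}.\tag{9}
$$

To check this, note first that $q_{\omega|n}$ increases strictly to $q_\omega$. Conversely, let $\rho\in(1/4,1/2]$ belong to the left side. The nonterminating binary expansion of $4\rho-1$ gives a unique infinite $\omega$ with $\rho=q_\omega$. For each $n$, some $\sigma\in\mathcal T$ satisfies $q_{\omega|n}<q_\sigma<q_\omega$. The first $\omega_1+\cdots+\omega_n$ binary digits of $4q_\sigma-1$ then agree with those of $4q_{\omega|n}-1$. Thus $\sigma$ extends $\omega|n$, and $\omega|n\in\mathcal T$.

**Theorem 10 (Every analytic set occurs).** *A set $A\subseteq[0,1]$ is analytic if and only if the numbers $q_k,l_k,r_k$ can be chosen so that*

$$
A=\{\gamma\in[0,1]:(LP_\gamma)\text{ has optimal prices}\}.
$$

*In particular, there is a fixed feasible region with rational data, satisfying H4, with at most two state variables and three nonzero entries per column, for which $\mathcal E$ is not Borel.*

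*Proof.* The costs depend continuously on $\gamma$ as elements of $\mathcal C$. The displayed set is therefore analytic by Lemma 1.

For $A=\emptyset$, take $(l_k,r_k)=(-1,0)$ for all $k\ge1$. Otherwise, let $f:\mathbb N^{\mathbb N}\to A$ be a continuous surjection. For a finite sequence $\sigma$, let $A_\sigma$ be the image under $f$ of the set of its infinite extensions.

Starting with $J_\emptyset=(-1,2)$, choose open intervals $J_\sigma$ with rational endpoints such that, for nonempty $\sigma$,

$$
A_\sigma\subseteq J_\sigma\subseteq J_{\sigma^-},\qquad\operatorname{length}(J_\sigma)\le\operatorname{diam}(A_\sigma)+2^{-|\sigma|}.
$$

Here $\sigma^-$ is $\sigma$ without its last term. The second inclusion is arranged by intersecting with $J_{\sigma^-}$. Continuity of $f$ gives $\bigcap_nJ_{\omega|n}=\{f(\omega)\}$ for every $\omega$.

Assign the interval $J_\sigma$ to the label $q_\sigma$. The active sequences form the tree $\{\sigma:\gamma\in J_\sigma\}$. Its infinite branches are exactly the solutions of $f(\omega)=\gamma$. By (9) and Proposition 8, optimal prices exist if and only if $\gamma\in A$.

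For the last claim, take $A$ non-Borel and apply Remark 9. ∎

**Corollary 11 (No countable number of rounds suffices).** *Take $A$ non-Borel in Theorem 10. For every countable ordinal $\alpha$, there is a $\gamma$ such that $(LP_\gamma)$ has no optimal prices although $K_\alpha\ne\emptyset$.*

*Proof.* The set of $\gamma$ with $K_\alpha\ne\emptyset$ is Borel by Lemma 5. It contains $A$ by Theorem 4, and it cannot equal $A$. ∎

The next result concerns finding prices that are known to exist. A real sequence $\lambda$ is *hyperarithmetical* if the set $\{(j,r)\in\mathbb N\times\mathbb Q:\lambda_j<r\}$ is. This class is closed under arithmetical definitions. In particular, it contains every sequence obtained from a computable array of rationals by finitely many successive limits.

**Theorem 12 (Prices that cannot be constructed).**

1. *There is a family $(LP_\gamma)$ that has optimal prices for every $\gamma\in[0,1]$, but for which no Borel map $[0,1]\to\mathbb R^{\mathbb N}$ selects optimal prices for every $\gamma$.*
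2. *There is a program $(LP_{1/2})$ with computable rational data and a computable optimal solution that has optimal prices, none of which is hyperarithmetical.*

*Proof.* For the first claim, take $A_0,A_1$ from (F2). Both are nonempty. Choose a continuous $f$ that maps $\{\omega:\omega_1=1\}$ onto $A_0$ and $\{\omega:\omega_1>1\}$ onto $A_1$. The construction in Theorem 10 gives optimal prices for every $\gamma$.

Suppose that a Borel selection exists. Then (6) defines a Borel function $\rho(\gamma)$. By Proposition 8 and (9), $\rho(\gamma)=q_\omega$ for some $\omega$ with $f(\omega)=\gamma$. Now $q_\omega>3/8$ exactly when $\omega_1=1$. Hence $B=\{\gamma:\rho(\gamma)>3/8\}$ contradicts (F2).

For the second claim, take the tree $\mathcal T$ from (F3) and a computable enumeration of the finite sequences. Assign the interval $(-1,2)$ to $\sigma\in\mathcal T$ and the interval $(-1,0)$ to all other $\sigma$. The data and $x^{1/2}$ are computable. Optimal prices exist because $\mathcal T$ has an infinite branch.

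Given any optimal $\lambda$, formula (6) and the nonterminating binary expansion of $4\rho-1$ define an infinite branch of $\mathcal T$ arithmetically in $\lambda$. Hence $\lambda$ is not hyperarithmetical. ∎

## 6. Programs with one state variable

With one state variable, two price sequences that give the state the same price can be spliced together. This reduces attainment to approximate attainment.

**Theorem 13.** *Under H1 and H4, if the program has at most one state variable, then $\mathcal E$ is Borel.*

*Proof.* Let $\widehat M$ consist of the sequences of finite norm that are orthogonal to every finitely supported member of $S$. It contains $M$ and $K_0$. If $\widehat M=M$, then every point of $K_0$ is optimal, and $\mathcal E=\mathcal C$.

Otherwise, choose $\lambda^\circ\in\widehat M$ and $y^\circ\in S_u$ with $\lambda^\circ\cdot y^\circ=1$. With $N_t$ as in Definition 3, put

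$$
B_t(\lambda,y)=\sum_{j\le N_t}\lambda_jy_j,\qquad\theta_t(\lambda)=B_t(\lambda,y^\circ),\qquad\theta(\lambda)=\lambda\cdot y^\circ.
$$

For $\lambda\in\widehat M$, the functional $B_t(\lambda,\cdot)$ vanishes on $S^0_{N_t}$, which has codimension at most one in $S_{N_t}$. Therefore

$$
B_t(\lambda,y)\,\theta_t(\lambda^\circ)=\theta_t(\lambda)\,B_t(\lambda^\circ,y)\qquad(\lambda\in\widehat M,\ y\in S).\tag{10}
$$

Letting $t\to\infty$ gives $\lambda\cdot y=\theta(\lambda)\,\lambda^\circ\cdot y$ on $S_u$. Hence $M=\{\lambda\in\widehat M:\theta(\lambda)=0\}$.

Fix an optimal $x$, and let $Q$ be the convex set of $\lambda\in\widehat M$ complementary to $x$. We claim that

$$
\text{optimal prices exist}\iff\inf_{\lambda\in Q}|\theta(\lambda)|=0.\tag{11}
$$

By Lemma 1, it suffices to show that a zero infimum is attained. Two properties of $Q$ are needed.

*Compactness.* For $\lambda\in Q$, comparing $x_j$ with $\bar x_j+\eta u_j\operatorname{sgn}\lambda_j$ gives

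$$
\eta u_j|\lambda_j|\le2c_j^*+\lambda_j(x_j-\bar x_j).
$$

Thus $\eta\|\lambda\|\le2\|c\|+2\|\lambda^\circ\|\,|\theta(\lambda)|$. Every sequence in $Q$ on which $\theta$ is bounded therefore has a subsequence converging coordinatewise to a point of $Q$.

*Splicing.* Let $t$ be large enough that $\theta_t(\lambda^\circ)\ne0$. Suppose that $\mu,\lambda\in Q$ and $\theta_t(\mu)=\theta_t(\lambda)$. By (10), the truncation of $\mu-\lambda$ to its first $N_t$ coordinates lies in $M_0$. The sequence that agrees with $\mu$ through $N_t$ and with $\lambda$ afterward therefore lies in $Q$, and its $\theta$-value is $\theta(\lambda)$.

Suppose now that the infimum is zero but is not attained. The interval $\theta(Q)$ omits zero. After changing the signs of $y^\circ$ and $\lambda^\circ$ if necessary, it lies in $(0,\infty)$. Choose $\lambda^n\in Q$ with $\theta(\lambda^n)\to0$ and $\lambda^n\to\lambda^\infty\in Q$.

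Let $\mu\in Q$ satisfy $\theta(\mu)<\theta(\lambda^\infty)$, and fix $n$ with $\theta(\lambda^n)<\theta(\mu)/2$. For every sufficiently large $t$,

$$
\theta_t(\lambda^n)<\theta_t(\mu)<\theta_t(\lambda^\infty),\qquad|\theta_t(\mu)|\le2\theta(\mu).
$$

For such a $t$, choose $n'$ with $\theta_t(\lambda^{n'})>\theta_t(\mu)$ and $\theta(\lambda^{n'})<\theta(\mu)/2$. Some convex combination of $\lambda^n$ and $\lambda^{n'}$ has the same $\theta_t$-value as $\mu$. Splicing gives $\mu'\in Q$ that agrees with $\mu$ through $N_t$ and satisfies $\theta(\mu')<\theta(\mu)/2$.

Repeat this step at times $t_1<t_2<\cdots$, obtaining $\mu^1,\mu^2,\dots$. Their coordinatewise limit $\mu^\infty$ lies in $Q$, and

$$
\theta_{t_i}(\mu^\infty)=\theta_{t_i}(\mu^i)\to0.
$$

Hence $\theta(\mu^\infty)=0$, a contradiction. This proves (11).

Finally, let $\mathcal O$ be the closed set of pairs $(c,x)$ with $x$ optimal for $c$. For positive integers $m,L,T$, let $\mathcal O_{mLT}$ consist of the pairs in $\mathcal O$ for which some $\lambda\in Q$ satisfies $\|\lambda\|\le L$ and $|\theta_t(\lambda)|\le1/m$ for all $t\ge T$. This set is closed, because $\lambda$ ranges over a compact ball and all conditions are closed.

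By (11), $\mathcal E$ is the projection of the Borel set $\bigcap_m\bigcup_{L,T}\mathcal O_{mLT}$. Its complement is the projection of the rest of $\mathcal O$. Both are analytic, so $\mathcal E$ is Borel by (F1). ∎

## 7. Flow problems on infinite generalized networks

Let $S=\ker D$, where $D$ has finitely many nonzero entries per row and at most two per column. This includes circulations on locally finite networks, with or without gains. By linear algebra,

$$
M_0=\{D^\top\pi:\pi\text{ has finite support}\}.
$$

Two reductions simplify the analysis.

*Opposite signs.* We use the standard doubling of a system with two variables per inequality [5]. Write $D=D_1+D_2$, where each summand has at most one nonzero entry per column. With superscripts denoting entrywise positive and negative parts, put

$$
\widetilde D=\begin{pmatrix}D_1^+-D_2^-&D_2^+-D_1^-\\D_1^--D_2^+&D_2^--D_1^+\end{pmatrix}.
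$$

Each column of $\widetilde D$ has at most one positive and one negative entry. Give both copies of each variable the original interval and cost. The point $(\bar x,\bar x)$ verifies H4.

We have $\widetilde D^\top(\pi,-\pi)=(D^\top\pi,D^\top\pi)$. Also, the average of the two halves of $\widetilde D^\top(\pi,\pi')$ is $D^\top(\pi-\pi')/2$. By Lemma 1, duplication and averaging therefore map the two dual feasible regions into each other. Concavity of $\phi$ shows that one dual optimum is attained exactly when the other is.

*Connectedness.* Regard rows as nodes, and join two nodes when they share a column. Zero rows and columns may be discarded. The program splits over the connected components, and $M$ is the $\ell^1$ sum of their dual feasible regions. By Lemma 2 and (1), optimal prices for a component with costs $c'$ have norm at most $2\|c'\|/\eta$. These bounds are summable over components. Optimal prices thus exist exactly when they exist in every component.

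Countable intersections of Borel sets are Borel. We may therefore assume that the network is connected and that each column has at most one positive and one negative entry.

Let $\mathcal D$ be the linear space of node potentials $\pi$ for which there are finitely supported $\pi^n\to\pi$ with $\|D^\top(\pi^n-\pi)\|\to0$. Then $D^\top\mathcal D\subseteq M$. This space, and the two cases in the proof of Theorem 15, are modeled on the potential theory of infinite networks [19]. Put

$$
G(\pi)=\nu(D^\top\pi),\qquad
\bar G(\pi)=\inf\{\liminf_nG(\pi^n):\pi^n\text{ finitely supported},\ \pi^n\to\pi\}.
$$

Both functions are lower semicontinuous, and $G\le\bar G$. A diagonal argument gives a sequence along which $G(\pi^n)\to\bar G(\pi)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma 14.**

1. *For finitely supported $\pi,\pi'$,*
$$\psi(D^\top(\pi\vee\pi'))+\psi(D^\top(\pi\wedge\pi'))\ge\psi(D^\top\pi)+\psi(D^\top\pi').$$
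2. *$\mathcal D$ is closed under $\vee$ and $\wedge$. If $0\le\pi\le\pi'\in\mathcal D$ and $\|D^\top\pi\|<\infty$, then $\pi\in\mathcal D$.*
3. *$\pi\in\mathcal D$ if and only if $G(\pi)=\bar G(\pi)<\infty$. In particular, $\mathcal D$ is Borel.*
4. *$\bar G(\pi)=\bar G(\pi\vee0)+\bar G(\pi\wedge0)$.*

*Proof.* Each coordinate of $D^\top\pi$ has the form $a\pi_i-b\pi_k$ with $a,b\ge0$. Its values at $\pi\vee\pi'$ and $\pi\wedge\pi'$ lie between its values at $\pi$ and $\pi'$, and they have the same sum. Concavity gives the first claim.

The same observation bounds $|D^\top(\pi\vee\pi')|$ and $|D^\top(\pi\wedge\pi')|$ by $|D^\top\pi|+|D^\top\pi'|$. For the second claim, use the finitely supported approximations $\pi^n\vee\pi'^n$, $\pi^n\wedge\pi'^n$, and $\pi\wedge(\pi'^n\vee0)$, respectively. Their images under $D^\top$ converge coordinatewise and are dominated by norm convergent sequences. They therefore converge in norm.

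The third claim follows from norm continuity of $\nu$ and the last statement of Lemma 2.

Taking $\pi'=0$ in the first observation gives $G(\pi)=G(\pi\vee0)+G(\pi\wedge0)$. Splitting an approximating sequence proves "$\ge$" in the fourth claim. Adding two approximating sequences and using subadditivity of $G$ proves "$\le$". ∎

**Theorem 15.** *Under H1 and H4, if $S$ is the kernel of a row-finite matrix with at most two nonzero entries per column, then $\mathcal E$ is Borel.*

*Proof.* Make the two reductions above. Following a path from node $1$ to node $i$ gives constants $h_i>0$ and $C_i$ such that, for every $\pi$,

$$
|\pi_i-h_i\pi_1|\le C_i\|D^\top\pi\|.\tag{12}
$$

*Case 1: there are finitely supported $\pi^n$ with $\pi^n_1=1$ and $\|D^\top\pi^n\|\to0$.* By (12), $\pi^n\to h$. Hence $D^\top h=0$ and $h\in\mathcal D$.

Take $\lambda\in K_0$. It is the coordinatewise limit of a norm bounded sequence $D^\top p^n$. By (12), a subsequence of $p^n-p^n_1h$ converges, so $\lambda=D^\top\pi$ for some $\pi$.

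Let $p$ be either $\pi\vee0$ or $(-\pi)\vee0$. Lemma 14 gives $p\wedge mh\in\mathcal D$ for every $m$. By dominated convergence, $D^\top(p\wedge mh)\to D^\top p$ in norm. It follows that $\lambda\in M$. Since $\psi(\lambda)\ge V$, it is optimal. Thus $\mathcal E=\mathcal C$.

*Case 2: there is no such sequence.* Then there are constants $C_i'$ with $|\pi_i|\le C_i'\|D^\top\pi\|$ for all finitely supported $\pi$. Define

$$
\Pi=\bigcap_m\overline{\{\pi\text{ finitely supported}:\psi(D^\top\pi)>V-1/m\}}.
$$

By (2), $\Pi$ is nonempty and compact, and $D^\top\Pi\subseteq K_0$. It depends measurably on $c$, as in Lemma 5. It is closed under $\vee$ and $\wedge$ by Lemma 14(1) and weak duality.

Optimal prices exist exactly when $\Pi\cap\mathcal D\ne\emptyset$. Indeed, if $\pi\in\Pi\cap\mathcal D$, then $D^\top\pi\in K_0\cap M$, and this point is optimal. Conversely, approximate optimal prices in norm by $D^\top\pi^n$ with $\pi^n$ finitely supported. The bounds of Case 2 make $\pi^n$ converge coordinatewise, and the limit lies in $\Pi\cap\mathcal D$.

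Write $\Pi\cap\mathcal D=\mathcal A\cap\mathcal B$, where

$$
\mathcal A=\{\pi\in\Pi:\pi\vee0\in\mathcal D\},\qquad\mathcal B=\{\pi\in\Pi:\pi\wedge0\in\mathcal D\}.
$$

By Lemma 14(2), $\mathcal A$ is closed under $\vee$ and is downward closed in $\Pi$. Likewise, $\mathcal B$ is closed under $\wedge$ and is upward closed in $\Pi$.

Both sets are $G_\delta$ in $\Pi$. To see this, note that Lemma 2 and the definition of $\Pi$ give

$$
\bar G(\pi)=R(D^\top\pi)-V\qquad(\pi\in\Pi).
$$

So $\bar G$ is continuous on $\Pi$. Its two summands in Lemma 14(4) are lower semicontinuous, and hence each is continuous on $\Pi$. The function $\bar G(\pi\vee0)-G(\pi\vee0)$ is therefore nonnegative and upper semicontinuous on $\Pi$. Its zero set is $\mathcal A$, by Lemma 14(3). The argument for $\mathcal B$ is the same.

When both sets are nonempty, let $\overline\pi=\sup\mathcal A$ and $\underline\pi=\inf\mathcal B$, taken coordinatewise. There is an increasing sequence $a^n\in\mathcal A$ converging to $\overline\pi$, and a decreasing sequence in $\mathcal B$ converging to $\underline\pi$. Both limits lie in $\Pi$. We claim that

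$$
\mathcal A\cap\mathcal B\ne\emptyset\iff\mathcal A,\mathcal B\ne\emptyset,\quad\underline\pi\in\mathcal A,\quad\overline\pi\in\mathcal B.\tag{13}
$$

If $\pi\in\mathcal A\cap\mathcal B$, then $\underline\pi\le\pi\le\overline\pi$, which gives the right side.

Conversely, assume the right side. The set $I=\{\pi\in\Pi:\underline\pi\le\pi\le\overline\pi\}$ is then nonempty and compact. For $\pi\in I$, the points $(\pi\wedge a^n)\vee\underline\pi$ lie in $\mathcal A\cap I$ and converge to $\pi$. Thus $\mathcal A\cap I$ is a dense $G_\delta$ in $I$. By symmetry, so is $\mathcal B\cap I$. Baire's theorem proves (13).

It remains to check that (13) is a Borel condition on $c$. For a node $i$ and a rational $r$, consider the compact lattice $\{\pi\in\Pi:\pi_i\ge r\}$. It is nonempty for a Borel set of costs, and it then has a least element $p^{i,r}$. This element is a Borel function of $c$, because $p^{i,r}_k\le s$ exactly when $\Pi$ meets the closed set $\{\pi_i\ge r,\ \pi_k\le s\}$.

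The lattice meets $\mathcal A$ exactly when $p^{i,r}\vee0\in\mathcal D$, which is a Borel condition. The set $\mathcal A$ is nonempty exactly when this holds for some $r$, and $\overline\pi_i$ is the supremum of such $r$. Thus $\overline\pi$ is a Borel function on a Borel domain. By symmetry, so is $\underline\pi$. Since $\mathcal D$ is Borel, the right side of (13) defines a Borel set of costs. ∎
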